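# A Short Proof of the Martinez–Parada–Tapia Characterization of Q-Superlinear Convergence for Quasi-Newton Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martinez, Parada, and Tapia characterized Q-superlinear convergence of a quasi-Newton interior-point method, both in all the variables $(x,y,z)$ and in the nonnegative variables $(x,z)$. We derive both characterizations from one linear identity containing a free multiplier vector. Setting this vector to zero gives the first, and minimizing over it gives the second. As in the original theorem, we assume that the iterates converge to a regular, strictly complementary point satisfying second-order sufficiency, that the fraction-to-the-boundary parameter tends to one, and that the perturbation parameter is nonnegative and asymptotically negligible relative to the step or the residual. Lipschitz continuity of the Hessians and Q-linear convergence are not assumed.

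**Keywords:** Interior-point methods, quasi-Newton methods, superlinear convergence, Dennis–Moré condition, Boggs–Tolle–Wang condition.

**AMS subject classifications:** 65K05, 49M37, 90C30.

## 1 Introduction.

In 1974 Dennis and Moré [2] showed that a convergent quasi-Newton iteration is Q-superlinear exactly when its Jacobian approximations become exact along the steps. For equality constrained problems, Boggs, Tolle, and Wang [1] found in 1982 that a projected form of this condition governs the primal variable $x$. Stoer and Tapia [6] shortened their derivation in 1987 by eliminating the multiplier $y$.

Interior-point methods bring a second multiplier $z$, a perturbation, and a damped step. El-Bakry, Tapia, Tsuchiya, and Zhang [3] analyzed the Newton version, and Yamashita and Yabe [10] gave a Dennis–Moré condition for $(x,y,z)$. In 1994 Martinez, Parada, and Tapia [5, Theorem 5.1] characterized Q-superlinear convergence of both $(x,y,z)$ and $(x,z)$. Yabe and Yamashita [8, 9] independently obtained projected conditions of this kind. More recently, Fernández, Izmailov, and Solodov [4] and Wu, Wang, and Hu [7] treated the primal rate of perturbed SQP methods by comparing the error with a projected residual. Our Proposition 3.2 is in the same spirit.

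The proof in [5] begins with two theorems on damped and perturbed quasi-Newton methods. It then introduces a reduced nonlinear system in $(x,z)$, computes its Jacobian, verifies the Newton assumptions for it, and shows that the reduced and original iterations are equivalent. The convergence of the steplengths to one is quoted from the report version of [10].

The proof given here needs no general theory of damped methods, no reduced iteration, and no derivative of a projection, and it quotes no result from the papers above. Its main point is that discarding $y$ from the error and projecting the Hessian error are the same operation, namely minimization over a multiplier. One estimate therefore serves for both characterizations. That the current $y$ has no influence on the step in the other variables is classical and underlies [5, 6]. Our comparison of proofs is with [5]. We have not had the full texts of [8, 9] at hand, and we claim no priority for the slightly weaker hypotheses of our theorem.

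Section 2 describes the method and shows that its steplengths tend to one. Section 3 contains the estimate, and Section 4 deduces the characterization.

## 2 The interior-point method and its steplength.

Let $f:\mathbf R^n\to\mathbf R$ and $h:\mathbf R^n\to\mathbf R^m$ be twice continuously differentiable. The problem is

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\ge 0 .$$

We write $w=(x,y,z)$, $u=(x,z)$, $l(w)=f(x)+y^Th(x)-z^Tx$, and

$$F(w)=\begin{pmatrix}\nabla f(x)+\nabla h(x)y-z\\ h(x)\\ XZe\end{pmatrix},$$

where $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and $e=(1,\dots,1)^T$. Norms are Euclidean. A subscript $k$ or $*$ on a function indicates evaluation at $w_k$ or $w^*$.

Fix $w^*$, and put $G_*=\nabla_x^2l(w^*)$ and $\mathcal B=\{i:x_i^*=0\}$. We keep the numbering of the assumptions in [5], but omit **A2** (Lipschitz continuity of the Hessians).

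**A1.** $F(w^*)=0$ and $u^*\ge0$.

**A3.** The columns of $\nabla h_*$ and the coordinate vectors with indices in $\mathcal B$ are linearly independent.

**A4.** $\xi^TG_*\xi>0$ whenever $\xi\ne0$, $\nabla h_*^T\xi=0$, and $\xi_i=0$ for $i\in\mathcal B$.

**A5.** $x_i^*+z_i^*>0$ for every $i$.

**Algorithm 1** ([5]). Start from $w_0$ with $u_0>0$. For $k=0,1,\dots$:

**Step 1.** Select $\sigma_k\in(0,1]$ and $R_k\ge0$, and put $\mu_k=\sigma_kR_k$.

**Step 2.** Given a matrix $G_k$, let $\Delta w_k$ solve

$$\begin{pmatrix}G_k&\nabla h_k&-I\\ \nabla h_k^T&0&0\\ Z_k&0&X_k\end{pmatrix}\Delta w_k=-F(w_k)+\mu_k\begin{pmatrix}0\\0\\e\end{pmatrix}.\tag{2.1}$$

**Step 3.** Select $\tau_k\in(0,1)$ and put

$$\alpha_k=\tau_k\Big/\max\Big\{1,\ \max_i\frac{-\Delta x_{k,i}}{x_{k,i}},\ \max_i\frac{-\Delta z_{k,i}}{z_{k,i}}\Big\}.\tag{2.2}$$

**Step 4.** Put $u_{k+1}=u_k+\alpha_k\Delta u_k$ and $y_{k+1}=y_k+\alpha_{ky}\Delta y_k$, where $\alpha_{ky}\in\{1,\alpha_k\}$.

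Formula (2.2) is the steplength rule of [5] written as a single fraction. It gives $0<\alpha_k<1$ and $u_k>0$ for all $k$. The sign condition in Step 1 is implicit in [5], where the perturbed system (3.4) is defined only for $\mu\ge0$. Remark 4.2 shows that the theorem is false without it.

The next lemma uses the scaled complementarity equation, the usual tool for such results (cf. [3, 10]). We apply it to the step actually taken, which tends to zero, so no bound on $\Delta w_k$ or $G_k$ is needed.

**Lemma 2.1.** *If $u_k\to u^*$, **A5** holds, and $\tau_k\to1$, then $\alpha_k\to1$.*

**Proof.** Let $a_{k,i}=1-x_{k+1,i}/x_{k,i}$ and $b_{k,i}=1-z_{k+1,i}/z_{k,i}$. Then (2.2) reads

$$\tau_k=\max\{\alpha_k,\ \max_i a_{k,i},\ \max_i b_{k,i}\}.$$

Multiplying the $i$th equation of the last block of (2.1) by $-\alpha_k/(x_{k,i}z_{k,i})$ gives

$$a_{k,i}+b_{k,i}=\alpha_k\Big(1-\frac{\mu_k}{x_{k,i}z_{k,i}}\Big)\le\alpha_k .$$

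By **A5**, for each $i$ either $a_{k,i}\to0$ or $b_{k,i}\to0$. Hence $\varepsilon_k=\max_i\min\{|a_{k,i}|,|b_{k,i}|\}\to0$. One of $a_{k,i},b_{k,i}$ lies in $[-\varepsilon_k,\varepsilon_k]$, so the other is at most $\alpha_k+\varepsilon_k$. Therefore $\tau_k\le\alpha_k+\varepsilon_k$, and $\alpha_k\to1$. $\square$

## 3 A two-sided error estimate.

Let $N_k$ be the matrix in (2.1) with $G_k$ replaced by $G_*$. It depends only on $u_k$, and $u_k\to u^*$ implies $N_k\to F'(w^*)$. The following fact is standard (see, e.g., [3]); we prove it for completeness.

**Lemma 3.1.** *Under **A1** and **A3–A5**, the matrix $F'(w^*)$ is nonsingular.*

**Proof.** Suppose that

$$G_*\xi+\nabla h_*\eta-\zeta=0,\qquad \nabla h_*^T\xi=0,\qquad Z_*\xi+X_*\zeta=0.$$

By **A1** and **A5**, the last equation gives $\xi_i=0$ for $i\in\mathcal B$ and $\zeta_i=0$ for $i\notin\mathcal B$. Multiplying the first equation by $\xi^T$ then gives $\xi^TG_*\xi=0$, so $\xi=0$ by **A4**. Now $\nabla h_*\eta=\zeta$, and **A3** gives $\eta=0$ and $\zeta=0$. $\square$

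For $x$ near $x^*$, **A3** lets us define the orthogonal projection onto the null space of $\nabla h(x)^T$,

$$P(x)=I-\nabla h(x)[\nabla h(x)^T\nabla h(x)]^{-1}\nabla h(x)^T .$$

From now on the pair $(v,Q_k)$ stands for either $(w,I)$ or $(u,P_k)$.

**Proposition 3.2.** *Assume **A1**, **A3–A5**, and $u_k\to u^*$, and put $g_k=(G_k-G_*)\Delta x_k$. There are a constant $L$ and numbers $\rho_k=O(\mu_k)+o(\|u_k-u^*\|)$ such that, for both choices of $(v,Q_k)$ and all large $k$,*

$$\begin{aligned}\|v_k+\Delta v_k-v^*\|&\le L\,(\|Q_kg_k\|+\rho_k),\\ \|Q_kg_k\|&\le L\,(\|v_k+\Delta v_k-v^*\|+\rho_k).\end{aligned}\tag{3.1}$$

**Proof.** Let $\hat w_k=(x_k,y^*,z_k)$. The map $F$ is affine in $y$, and at $u_k$ its coefficient matrix is the middle block column of $N_k$. Thus

$$F(w_k)=F(\hat w_k)+N_k(w_k-\hat w_k).$$

Since $F(w^*)=0$, $N_k\to F'(w^*)$, and $\|\hat w_k-w^*\|=\|u_k-u^*\|$, we also have

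$$F(\hat w_k)=N_k(\hat w_k-w^*)+o(\|u_k-u^*\|).\tag{3.2}$$

Hence $F(w_k)=N_k(w_k-w^*)+o(\|u_k-u^*\|)$. Substitute this in (2.1), whose left side is $N_k\Delta w_k+(g_k,0,0)$. With $p_k=w_k+\Delta w_k-w^*$ we obtain

$$N_kp_k+(g_k,0,0)=r_k,\qquad \rho_k:=\|r_k\|=O(\mu_k)+o(\|u_k-u^*\|).$$

Because $N_k(0,c,0)=(\nabla h_kc,0,0)$, it follows that

$$N_k\big(p_k-(0,c,0)\big)+(g_k+\nabla h_kc,\,0,\,0)=r_k\qquad\text{for every }c\in\mathbf R^m.\tag{3.3}$$

By Lemma 3.1, some $L\ge1$ bounds $\|N_k\|$ and $\|N_k^{-1}\|$ for large $k$. So, for every $c$,

$$\begin{aligned}\|p_k-(0,c,0)\|&\le L\,(\|g_k+\nabla h_kc\|+\rho_k),\\ \|g_k+\nabla h_kc\|&\le L\,(\|p_k-(0,c,0)\|+\rho_k).\end{aligned}$$

The choice $c=0$ gives (3.1) for $(w,I)$. Minimizing both sides of each inequality over $c$ gives (3.1) for $(u,P_k)$, since

$$\min_c\|p_k-(0,c,0)\|=\|u_k+\Delta u_k-u^*\|,\qquad \min_c\|g_k+\nabla h_kc\|=\|P_kg_k\|.\qquad\square$$

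## 4 The characterization of Q-superlinear convergence.

One of the hypotheses in [5] on $R_k$ is expressed through the residual

$$F_0(u)=\begin{pmatrix}P(x)(\nabla f(x)-z)+\nabla h(x)h(x)\\ XZe\end{pmatrix}.$$

We use $F_0$ only to state that hypothesis.

**Theorem 4.1.** *Let $\{w_k\}$ be generated by Algorithm 1, let **A1** and **A3–A5** hold at $w^*$, and suppose that $\tau_k\to1$ and $\sigma_k\to0$.*

*(a) Suppose that $w_k\to w^*$, and that $R_k=O(\|w_{k+1}-w_k\|)$ or $R_k=O(\|F(w_k)\|)$. Then $w_k\to w^*$ Q-superlinearly if and only if*

$$\frac{\|(G_k-G_*)(x_{k+1}-x_k)\|}{\|x_{k+1}-x_k\|+\|y_{k+1}-y_k\|+\|z_{k+1}-z_k\|}\to0.\tag{4.1}$$

*(b) Suppose that $u_k\to u^*$, and that $R_k=O(\|u_{k+1}-u_k\|)$ or $R_k=O(\|F_0(u_k)\|)$. Then $u_k\to u^*$ Q-superlinearly if and only if*

$$\frac{\|P_k(G_k-G_*)(x_{k+1}-x_k)\|}{\|x_{k+1}-x_k\|+\|z_{k+1}-z_k\|}\to0.\tag{4.2}$$

**Proof.** Take $(v,Q_k)=(w,I)$ in case (a) and $(v,Q_k)=(u,P_k)$ in case (b). Put

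$$E_k=\|v_k-v^*\|,\qquad t_k=\|v_{k+1}-v_k\|,\qquad \delta_k=E_k+E_{k+1}\ge t_k .$$

Here $E_k>0$, because $u_k>0$ while $u^*$ has a zero component. Q-superlinear convergence is equivalent to $E_{k+1}=o(\delta_k)$. The numerator of (4.1) or (4.2) equals $\alpha_k\|Q_kg_k\|$, and the denominator lies between $t_k$ and $\sqrt3\,t_k$.

We first check that $\rho_k=o(\delta_k)$. In case (a), $\|F(w_k)\|=O(E_k)$. In case (b), the identity $P_k\nabla h_k=0$ gives $P_k(\nabla f_k-z_k)=P_k\nabla_xl(\hat w_k)$, so $\|F_0(u_k)\|=O(\|F(\hat w_k)\|)=O(E_k)$ by (3.2). Each hypothesis on $R_k$ therefore implies $R_k=O(\delta_k)$. Hence $\mu_k=o(\delta_k)$, and since $\|u_k-u^*\|\le\delta_k$, we get $\rho_k=o(\delta_k)$.

Next, $\alpha_k\to1$ by Lemma 2.1, so Step 4 gives

$$\|v_k+\Delta v_k-v_{k+1}\|\le(\alpha_k^{-1}-1)\,t_k=o(\delta_k).$$

Consequently (3.1) yields

$$E_{k+1}=o(\delta_k)\iff\alpha_k\|Q_kg_k\|=o(\delta_k).\tag{4.3}$$

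If the quotient in (4.1) or (4.2) tends to zero, the right side of (4.3) holds because $t_k\le\delta_k$, and the convergence is Q-superlinear. Conversely, if the convergence is Q-superlinear, then $t_k\ge E_k-E_{k+1}\ge\delta_k/2>0$ for large $k$. The right side of (4.3) then shows that the quotient tends to zero. $\square$

Theorem 4.1 contains Theorem 5.1 of [5]. That theorem assumes in addition **A2**, Q-linear convergence when $R_k$ is bounded in terms of a residual, and convergence of $\{y_k\}$ in part (b).

**Remark 4.2.** The condition $R_k\ge0$ cannot be dropped. Take $n=2$, $f(x)=x_1$, and $h(x)=x_2-1$. Then **A1–A5** hold at $x^*=(0,1)$, $y^*=0$, $z^*=(1,0)$. Choose $G_k=G_*=0$, so that the numerators in (4.1) and (4.2) vanish. Let $\alpha_{ky}=\alpha_k$ and $\tau_k\to1$.

Suppose that $x_k=(\beta_k,1)$, $y_k=\gamma_k$, and $z_k=(1,\gamma_k)$ with $0<\beta_k<\gamma_k$, starting from $\beta_0=1$ and $\gamma_0=2$. Select

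$$R_k=-(\gamma_k-\beta_k),\qquad \sigma_k=\frac{\beta_k}{\gamma_k-\beta_k},$$

so that $\mu_k=-\beta_k$. By (2.1), the nonzero components of $\Delta w_k$ are $\Delta x_{k,1}=-2\beta_k$ and $\Delta y_k=\Delta z_{k,2}=-\gamma_k-\beta_k$. Hence $\alpha_k=\tau_k/2$, and the next iterate has the same form, with

$$\beta_{k+1}=(1-\tau_k)\beta_k,\qquad \gamma_{k+1}-\beta_{k+1}=(1-\tau_k/2)(\gamma_k-\beta_k).$$

It follows that $w_k\to w^*$, that $\sigma_k$ decreases from $1$ to $0$, and that $R_k=O(\|u_{k+1}-u_k\|)$. Yet the ratio of successive errors tends to $1/2$, both for $\{w_k\}$ and for $\{u_k\}$.

## References

[1] P. T. Boggs, J. W. Tolle, and P. Wang, *On the local convergence of quasi-Newton methods for constrained optimization*, SIAM J. Control Optim., 20 (1982), pp. 161–171.

[2] J. E. Dennis, Jr. and J. J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp., 28 (1974), pp. 549–560.

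[3] A. S. El-Bakry, R. A. Tapia, T. Tsuchiya, and Y. Zhang, *On the formulation and theory of the Newton interior-point method for nonlinear programming*, J. Optim. Theory Appl., 89 (1996), pp. 507–541.

[4] D. Fernández, A. F. Izmailov, and M. V. Solodov, *Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization*, SIAM J. Optim., 20 (2010), pp. 3312–3334.

[5] H. J. Martinez, Z. Parada, and R. A. Tapia, *On the characterization of Q-superlinear convergence of quasi-Newton interior-point methods for nonlinear programming*, Technical Report, Department of Computational and Applied Mathematics, Rice University, February 1994 (issued April 1995).

[6] J. Stoer and R. A. Tapia, *On the characterization of q-superlinear convergence of quasi-Newton methods for constrained optimization*, Math. Comp., 49 (1987), pp. 581–584.

[7] Y. Wu, Y. Wang, and Y. Hu, *On primal superlinear convergence of stabilized sequential quadratic programming*, arXiv:2611.36313, 2026.

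[8] H. Yabe and H. Yamashita, *On the local rate of convergence of primal-dual interior point methods using quasi-Newton methods* (in Japanese), RIMS Kôkyûroku, 880 (1994), pp. 211 ff.

[9] H. Yabe and H. Yamashita, *Q-superlinear convergence of primal-dual interior point quasi-Newton methods for constrained optimization*, J. Oper. Res. Soc. Japan, 40 (1997), pp. 415–436.

[10] H. Yamashita and H. Yabe, *Superlinear and quadratic convergence of some primal-dual interior point methods for constrained optimization*, Math. Programming, 75 (1996), pp. 377–397. Report version: Mathematical Systems Institute, 1993.
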